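\documentclass[conference,10pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\f}[2]{f^{#1}_{#2}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{How Accurate is the Approximate Capacity of Half-Duplex Relay Networks in the Energy-Efficient Regime?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jain, Cardone and Mohajer gave a condition under which a half-duplex diamond network with $n$ interconnected relays attains its approximate capacity with at most one relay transmitting at a time, together with a formula $t^\star$ for the resulting rate. General results place $t^\star$ within $O(n)$ bits of the Shannon capacity. This paper shows that the same condition forces a much smaller error. In the linear deterministic model, the Shannon capacity lies between $t^\star$ and $t^\star+1$ for every $n$. The limit of the difference, as the link capacities are scaled up, is found exactly when the condition is strict and the source links, as well as the destination links, are positive and distinct. In the Gaussian model, with ranks replaced by log-determinants in both the condition and the formula, the capacity lies between $t^\star-2\log(n+2)-1$ and $t^\star+3.07$. It is at least $t^\star-4$ if the schedule has enough idle time to carry one more bit from each relay. In the dual regime, where at most one relay listens, the worst-case Gaussian gap is $2\log n+O(1)$.
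\end{abstract}

\section{Introduction}

Schedules for half-duplex relay networks are usually designed to maximize the \emph{approximate capacity}, which is the cut-set bound evaluated with independent inputs and a schedule fixed in advance. With $n$ relays, this quantity is only guaranteed to be within $O(n)$ bits of the Shannon capacity. In a large network, this uncertainty can exceed the capacity itself.

Jain, Cardone and Mohajer~\cite{JCM} found a sufficient condition for the approximate capacity of a network with interconnected relays to be attained with at most one relay transmitting at a time. We call the set of networks that satisfy it the \emph{energy-efficient regime}. They also gave a formula $t^\star$ for the rate of this schedule. Here we ask: Does the condition that makes the schedule simple also make the approximation accurate?

The difficulty is that the condition restricts the channel and not the code. A code may still activate half of the relays at once, use a cut with about $n/2$ degrees of freedom, correlate the inputs, and send information through the switching times of all the relays.

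Nevertheless, the answer is positive. Throughout the regime, no code beats $t^\star$ by more than one bit in the linear deterministic model, or by more than $3.07$ bits in the Gaussian model. For the latter, the regime and $t^\star$ are defined through log-determinants. The rate $t^\star$ is achievable in the first model. In the second, it is achievable up to $2\log n+O(1)$ bits, and up to $4$ bits when the condition holds with a margin of one bit per relay. This gives a class of Gaussian networks, with no symmetry and no restriction on which relays hear each other, whose capacity is known to within a constant that depends neither on the gains nor on $n$. We also find the exact limiting gap for non-degenerate deterministic networks in the regime, and show that the dual regime of~\cite{JCM} behaves differently in the Gaussian model.

The proofs rest on one observation. Each contribution to the usual gap costs a constant number of bits \emph{per relay on the source side of the cut}. The multipliers that certify optimality in~\cite{JCM} form a probability distribution on cuts. We show that, because the relay duty cycles sum to at most one, a cut drawn from this distribution has on average \emph{at most one} relay on the source side.

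\smallskip
\noindent{\bf Related Work.}
Gaps that are linear in $n$ were obtained in~\cite{ADT,OD,NNC}. For general Gaussian half-duplex networks, the best one that we know of is $1.96(n+2)$ bits~\cite{CTKS}. For general full-duplex networks, a linear gap to the cut-set bound is unavoidable~\cite{CO,WO}, and a recent preprint shows that no algorithm can estimate the capacity with sublinear error~\cite{Wyd}.

Smaller gaps are known for special topologies. For full-duplex diamond networks without interconnections, the gap is constant in the symmetric case~\cite{ND} and $O(\log n)$ otherwise~\cite{ND,ChO,SWF}. A logarithmic gap also holds for their half-duplex counterparts~\cite{CTKS13,CTK}. In~\cite{KOE}, the full-duplex gap is bounded through the degrees of freedom of the minimum cuts. We borrow the coarse quantization of~\cite{ChO,SWF,KOE}, which is what yields our logarithmic lower bound on the capacity.

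The rate gain of random switching was pointed out in~\cite{Kramer}. For noiseless channels, it was determined for one relay in~\cite{CTKS13} and for cascades in~\cite{LHK}. The timing code in Appendix~\ref{app:limit} adapts the slot-selection idea of~\cite{LHK}. The chain of cuts and the multipliers that we use come from~\cite{JCM}.

\smallskip
\noindent{\bf Paper Organization.}
Section~\ref{sec:model} fixes the two channel models and recalls two coding theorems. Section~\ref{sec:main} states the results. Section~\ref{sec:proof} proves the gap bounds for the energy-efficient regime. The appendices contain the remaining proofs.

\section{Notation and System Model}\label{sec:model}

\noindent\emph{Notation:} We write $[i:m]=\{i,\dots,m\}$, which is empty if $i>m$, and $[m]=[1:m]$. Logarithms are in base $2$, and $\log^+x=\max\{\log x,0\}$. The all-ones vector is $\mathbf 1$. Inequalities between vectors or matrices are entrywise, except for the semidefinite order $\preceq$.

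A source $s$ communicates with a destination $d$ through the relays in $[n]$, and there is no direct link. Relay $j$ listens if $S_j=0$ and transmits if $S_j=1$. We set $X_j=0$ whenever $S_j=0$, and call $\cS=\{j:S_j=1\}$ the \emph{state}. With $S_d=0$, the \emph{Gaussian model} is
\begin{equation}\label{eq:model}
Y_i=(1-S_i)\Big(\sum_{j\in\{s\}\cup[n]}h_{ij}X_j+Z_i\Big),\quad i\in[n]\cup\{d\}.
\end{equation}
Here $h_{ds}=h_{ii}=0$, the noises are i.i.d.\ $\mathcal{CN}(0,1)$, and each input has average power at most one over the block. In the \emph{linear deterministic (LD) model}~\cite{ADT}, the signals lie in $\mathbb F_2^\eta$, there is no noise, and $h_{ij}$ is replaced by $\bD^{\eta-\eta_{ij}}$. Here $\bD$ is the down-shift matrix, the link capacities $\eta_{ij}$ are non-negative integers, and $\eta=\max\eta_{ij}$.

In either model, $\sC$ denotes the \emph{Shannon} capacity. Each relay may choose both $S_j$ and $X_j$ as functions of its past observations, and all $2^n$ states are allowed.

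A cut is specified by the set $\Omega\subseteq[n]$ of relays on the source side. Let $\bF=\bF^\Omega_\cS$ be the transfer matrix from the nodes $\{s\}\cup(\Omega\cap\cS)$ to the nodes $\{d\}\cup(\Omega^c\cap\cS^c)$, and let
\[
\f{\Omega}{\cS}=\begin{cases}\operatorname{rank}\bF,&\text{LD model},\\ \log\det(\bI+\bF\bF^\dagger),&\text{Gaussian model}.\end{cases}
\]
In both models, $\f{\Omega}{\cS}$ is submodular in $\Omega$~\cite{CTK}. The approximate capacity is the maximum of $\min_\Omega\EE[\f{\Omega}{\cS}]$ over the distributions of $\cS$.

We use two known results on memoryless networks, which cover half-duplex relays by viewing $(S_j,X_j)$ as the input~\cite{Kramer}. The \emph{cut-set bound}~\cite{EGK} states that $\sC\le\sup\min_\Omega I_\Omega$, where
\[
I_\Omega=I(X_s,X_\Omega,S_\Omega;Y_d,Y_{\Omega^c}\mid X_{\Omega^c},S_{\Omega^c})
\]
and the supremum is over all joint input distributions that meet the power constraints. \emph{Noisy network coding}~\cite{NNC} achieves every rate below the minimum over $\Omega$ of
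\begin{multline}\label{eq:nnc}
I(X_s,X_\Omega;Y_d,\hat Y_{\Omega^c}\mid X_{\Omega^c},Q)\\
-I(Y_\Omega;\hat Y_\Omega\mid X_s,X_{[n]},Y_d,\hat Y_{\Omega^c},Q).
\end{multline}
In~\eqref{eq:nnc}, $X_j$ stands for the whole input of node $j$. The inputs meet the power constraints and are independent given the time-sharing variable $Q$, and each $\hat Y_j$ is generated from $(Y_j,X_j,Q)$ by its own test channel.

\section{Main Results: Gap to the Shannon Capacity in the Energy-Efficient Regime}\label{sec:main}

We label the relays so that their source links, $\eta_{js}$ or $|h_{js}|$, are non-decreasing in $j$. For $i\in[0:n]$ and $j\in[n]$, let
\begin{align*}
\Omega_i&=[i+1:n],& L_i&=\f{\Omega_i}{\varnothing},\\
\Delta_j&=L_j-L_{j-1}\ge0,& c_{ij}&=\f{\Omega_i}{\{j\}}-L_i .
\end{align*}
Note that $L_0=0$, and that $c_{0j}$ is the capacity of the link from relay $j$ to $d$. For $\bm x\in\mathbb R^n$, put $x_\varnothing=1-\sum_jx_j$ and
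\[
g_{\bm x}(\Omega)=x_\varnothing\f{\Omega}{\varnothing}+\sum_{j\in[n]}x_j\f{\Omega}{\{j\}} .
\]
We call $\bm x$ a \emph{schedule} if $\bm x\ge0$ and $x_\varnothing\ge0$. Relay $j$ is then the only transmitting relay for a fraction $x_j$ of the time, and $x_\varnothing$ is the idle time. Define the $n\times n$ matrix $\bM$ by $M_{ij}=c_{i-1,j}-c_{ij}$ for $i,j\in[n]$. Then
\begin{align}
g_{\bm x}(\Omega_i)&=L_i+\textstyle\sum_jc_{ij}x_j,\label{eq:g}\\
g_{\bm x}(\Omega_i)-g_{\bm x}(\Omega_{i-1})&=\Delta_i-(\bM\bm x)_i.\label{eq:diff}
\end{align}
Hence, the equations $g_{\bm\lambda}(\Omega_i)=t$, $i\in[0:n]$, have a unique solution $(\bm\lambda^\star,t^\star)$ if and only if $\bM$ is non-singular, in which case $\bm\lambda^\star=\bM^{-1}\bm\Delta$. The network is in the \emph{energy-efficient regime} if
\begin{equation}\label{eq:EE}
\det\bM\ne0\quad\text{and}\quad\lambda^\star_\varnothing\ge0 .
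\end{equation}
In the LD model, these equations are the system with matrix $\mathbf P$ in~\cite{JCM}. By Cramer's rule, \eqref{eq:EE} is exactly the hypothesis of~\cite[Theorem~1]{JCM}, and $t^\star$ is the approximate capacity found there.

\begin{theorem}\label{thm:LD}
Every LD network that satisfies~\eqref{eq:EE} has
\[
t^\star\le\sC\le t^\star+1 .
\]
\end{theorem}

For the Gaussian model, let $\tau=\mathbf 1^T\bM^{-1}\mathbf 1$. This is the increase in the total transmission time when each $\Delta_j$ grows by one, i.e., when each relay has one more bit to deliver.

\begin{theorem}\label{thm:G}
Every Gaussian network that satisfies~\eqref{eq:EE} has
\begin{equation}\label{eq:G1}
t^\star-2\log(n+2)-1\le\sC\le t^\star+3.07 .
\end{equation}
If $\lambda^\star_\varnothing>0$, then also
\begin{equation}\label{eq:G2}
\sC\ge t^\star-4-2\log^+(\tau/\lambda^\star_\varnothing).
\end{equation}
In particular, $|\sC-t^\star|\le4$ whenever $\lambda^\star_\varnothing\ge\tau$.
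\end{theorem}

The next result identifies the gap in Theorem~\ref{thm:LD}. Let $i_0$ be the largest $j$ with $\Delta_j=0$, or $i_0=0$ if there is none. Define $\bm\mu=(\mu_0,\dots,\mu_n)$ by $\mu_i=0$ for $i<i_0$, by the recursion
\begin{equation}\label{eq:mu}
\Delta_j\mu_j=\sum_{i<j}\mu_ic_{ij},\qquad j>i_0,
\end{equation}
and by choosing $\mu_{i_0}>0$ so that the entries sum to one. By Proposition~\ref{prop:c} below, $\bm\mu$ is a probability vector. In the LD model, it consists of the cut multipliers of~\cite{JCM}, with the index shifted by one.

\begin{theorem}\label{thm:limit}
Consider an LD network that satisfies~\eqref{eq:EE} with $\lambda^\star_\varnothing>0$. Assume that $\eta_{1s},\dots,\eta_{ns}$ are positive and distinct, and that so are $\eta_{d1},\dots,\eta_{dn}$. Let $\sC_\rho$ be the Shannon capacity when every $\eta_{ij}$ is multiplied by the integer $\rho$. Then
\begin{equation}\label{eq:limit}
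\lim_{\rho\to\infty}(\sC_\rho-\rho t^\star)=\sum_{i=0}^n\mu_iH(S_{\Omega_i}\mid S_{[i]}),
\end{equation}
where the state is $\{j\}$ with probability $\lambda^\star_j$ and $\varnothing$ with probability $\lambda^\star_\varnothing$.
\end{theorem}

\noindent{\bf Example 1.} The three-relay network of~\cite[Example~2]{JCM} meets these assumptions. It has
\[
\bM=\begin{bmatrix}7&0&0\\-1&7&-1\\0&-2&6\end{bmatrix},\qquad\bm\Delta=\begin{bmatrix}1\\2\\2\end{bmatrix}.
\]
Thus $\bm\lambda^\star=(5,13,16)/35$, $t^\star=143/35$ and $\bm\mu=(2,12,35,91)/140$. The limit in~\eqref{eq:limit} is about $0.148$ bits. For one relay with $\eta_{1s}=7$ and $\eta_{d1}=3$, we get $\lambda_1^\star=\mu_0=0.7$ and a limit of about $0.617$ bits. Hence, the constant in Theorem~\ref{thm:LD} cannot be lowered to $0.61$.\hfill$\diamond$

\smallskip
The \emph{reciprocal} of a network is obtained by reversing every link and exchanging $s$ and $d$. If the reciprocal satisfies~\eqref{eq:EE}, then complementing the states of its schedule gives a schedule of the original network in which at most one relay listens. This is the dual regime of~\cite{JCM}.

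\begin{theorem}\label{thm:dual}
Suppose that the reciprocal of a network satisfies~\eqref{eq:EE}, and let $t^\star$ be computed for the reciprocal. Then the original network has $t^\star\le\sC\le t^\star+1$ in the LD model, and
\[
t^\star-1\le\sC\le t^\star+2\log(n+2)+2
\]
in the Gaussian model. For every $n\ge3$, some such Gaussian network has $\sC\ge t^\star+2\log n-4$.
\end{theorem}

\begin{rem}
If $\delta=\min_j\Delta_j>0$, then Proposition~\ref{prop:M} below gives $\tau\le(1-\lambda^\star_\varnothing)/\delta$. The four-bit bound therefore holds as soon as $\lambda^\star_\varnothing\ge1/(1+\delta)$, and the required idle time vanishes as the source links separate. If $|h_{1s}|\ge1$ and $|h_{js}|^2\ge2|h_{j-1,s}|^2$ for $j\ge2$, then $\delta\ge1$. If moreover $\min_jc_{0j}\ge2L_n$, then~\eqref{eq:budget} gives $\lambda^\star_\varnothing\ge1/2$, and the four-bit bound holds whatever the gains between the relays are. We do not know whether the logarithmic term in~\eqref{eq:G1} can be removed when there is no margin.
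\end{rem}

\begin{rem}
The log-determinants in Theorem~\ref{thm:G} cannot be replaced by the ranks of the associated LD network, as is suggested in~\cite{JCM}. Ranks ignore phases, a limitation already noted in~\cite{ADT}. Take $n=3$, $\eta_{1s}=\eta_{2s}=\eta_{13}=\eta_{23}=2\rho$, $\eta_{3s}=4\rho$, $\eta_{d3}=\rho$ and $\eta_{d1}=\eta_{d2}=100\rho$, with no other links. Let $h_{ij}=2^{\eta_{ij}/2}$ on these links, but change the sign of $h_{23}$. For large $\rho$, \eqref{eq:budget} gives $\lambda^\star_1+\lambda^\star_2<0.05$ in both models. In the LD model $c_{23}=\rho$, and the cuts $\Omega_2,\Omega_3$ give $\lambda^\star_3=2/3$ and $t^\star=8\rho/3$. In the Gaussian model $c_{23}=2\rho+O(1)$, so $\lambda_3^\star\to1/2$ and $t^\star=3\rho+O(1)$. Both networks satisfy~\eqref{eq:EE}, and their capacities differ by $\rho/3+O(1)$.
\end{rem}

\subsection{Properties of the Cut Values}
The following facts let us treat the two models together. Set $\beta=0$ in the LD model and $\beta=1$ in the Gaussian model.

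\begin{prop}\label{prop:c}
For every $j\in[n]$, we have
\[
0\le c_{0j}\le\dots\le c_{j-1,j},\qquad -\Delta_j=c_{jj}\le\dots\le c_{nj}\le0,
\]
and $c_{ij}\ge-\beta$ for $i>j$. Moreover, for every state $\cS$ and every $i\in[0:n]$,
\begin{equation}\label{eq:u}
\f{\Omega_i}{\cS}\le u_i(\cS)\triangleq L_i+\sum_{j\in\cS,\ j\ge i}c_{ij}.
\end{equation}
\end{prop}
\begin{proof}
See Appendix~\ref{app:c}.
\end{proof}

\begin{prop}\label{prop:M}
The off-diagonal entries of $\bM$ are non-positive. If $c_{0j}>c_{nj}$ for all $j$, then $\bM$ is non-singular. Whenever $\bM$ is non-singular, we have $\bM^{-1}\ge0$, $\bm\lambda^\star\ge0$ and
\begin{equation}\label{eq:budget}
\textstyle\sum_jc_{0j}\lambda^\star_j=t^\star\le L_n .
\end{equation}
\end{prop}
\begin{proof}
The signs follow from Proposition~\ref{prop:c}, and column $j$ sums to $c_{0j}-c_{nj}\ge0$. For $\epsilon>0$ and large $a$, write $\bM+\epsilon\bI=a\bI-\mathbf B$. Then $\mathbf B\ge0$, and its column sums are smaller than $a$. Hence, $(\bM+\epsilon\bI)^{-1}=\sum_{k\ge0}\mathbf B^k/a^{k+1}\ge0$. If all the column sums of $\bM$ are positive, this also works for $\epsilon=0$. If $\bM$ is non-singular, letting $\epsilon\to0$ gives $\bM^{-1}\ge0$, and so $\bm\lambda^\star\ge0$. Finally, \eqref{eq:budget} follows from~\eqref{eq:g} with $i=0$ and $i=n$.
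\end{proof}

In particular, $\bm\lambda^\star$ is a schedule under~\eqref{eq:EE}. The next fact is the argument of~\cite[Proposition~6]{JCM}.

\begin{prop}\label{prop:chain}
If $G$ is submodular and $G(\Omega_i)=t$ for all $i\in[0:n]$, then $G(\Omega)\ge t$ for all $\Omega\subseteq[n]$.
\end{prop}
\begin{proof}
Since $\Omega_n=\varnothing$, submodularity gives
\begin{align*}
G(\Omega)-t&=\sum_{i\in\Omega}\big(G(\Omega\cap\Omega_{i-1})-G(\Omega\cap\Omega_i)\big)\\
&\ge\sum_{i\in\Omega}\big(G(\Omega_{i-1})-G(\Omega_i)\big)=0.\qedhere
\end{align*}
\end{proof}

\section{Proof of Theorems~\ref{thm:LD} and~\ref{thm:G}}\label{sec:proof}

We assume~\eqref{eq:EE} throughout this section. In Section~\ref{sec:mu}, we show that $\bm\mu$ is concentrated on cuts with few relays on the source side. In Section~\ref{sec:upper}, we average the cut-set bound with respect to $\bm\mu$. In Section~\ref{sec:lower}, we adjust the schedule so that it absorbs the cost of quantization, and use $\bm\mu$ again to bound the rate that is lost.

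\subsection{The Average Cut Contains at Most One Relay}\label{sec:mu}
Let $U=\sum_i\mu_iL_i$.

\begin{prop}\label{prop:U}
For every state $\cS$, we have $\sum_i\mu_iu_i(\cS)=U$. For every schedule $\bm x$, we have
\begin{equation}\label{eq:U}
U-\beta\le\sum_i\mu_ig_{\bm x}(\Omega_i)\le U .
\end{equation}
In particular, $t^\star\le U\le t^\star+\beta$.
\end{prop}
\begin{proof}
For every $j\in[n]$, we have $\sum_{i\le j}\mu_ic_{ij}=0$. For $j>i_0$, this is~\eqref{eq:mu}, since $c_{jj}=-\Delta_j$. For $j\le i_0$, every term is zero. This proves the first claim. By~\eqref{eq:g}, it also gives
\[
\sum_i\mu_ig_{\bm x}(\Omega_i)=U+\sum_jx_j\sum_{i>j}\mu_ic_{ij},
\]
and each inner sum lies in $[-\beta,0]$. Taking $\bm x=\bm\lambda^\star$ gives the last claim.
\end{proof}

Together with~\eqref{eq:u} and Proposition~\ref{prop:chain}, this shows that the approximate capacity lies in $[t^\star,t^\star+\beta]$. The following is the key step in passing to the Shannon capacity.

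\begin{prop}\label{prop:key}
We have $\sum_{i=0}^n\mu_i|\Omega_i|\le1$.
\end{prop}
\begin{proof}
Let $\mathcal J=[i_0+1:n]$. Every cut with positive weight is a subset of $\mathcal J$, so we may assume that $|\mathcal J|\ge2$.

Fix $j\in\mathcal J$. In row $j$ of $\bM\bm\lambda^\star=\bm\Delta$, the off-diagonal terms are non-positive. Hence,
\begin{equation}\label{eq:primal}
(c_{j-1,j}+\Delta_j)\lambda_j^\star\ge\Delta_j>0 .
\end{equation}
So $\lambda^\star_j>0$ for every $j\in\mathcal J$. Since these numbers sum to at most one, each of them is smaller than one. Put $o_j=\lambda_j^\star/(1-\lambda_j^\star)$. Then~\eqref{eq:primal} reads $o_jc_{j-1,j}\ge\Delta_j$, while~\eqref{eq:mu} gives $\Delta_j\mu_j\ge c_{j-1,j}\mu_{j-1}$. It follows that $\mu_{j-1}\le o_j\mu_j$, and therefore
\begin{equation}\label{eq:decay}
\mu_i\le\mu_n\prod_{j\in\Omega_i}o_j,\qquad i\ge i_0 .
\end{equation}

Now let $\cT$ be a random subset of $\mathcal J$ that contains each $j$ independently with probability $\lambda^\star_j$. The probability of a set is proportional to the product of the $o_j$ over its elements, and $\EE[|\cT|-1]\le0$. The empty set is the only one with a negative contribution, so
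\[
\sum_{\varnothing\ne\cT\subseteq\mathcal J}(|\cT|-1)\prod_{j\in\cT}o_j\le1 .
\]
We keep only the sets $\cT=\Omega_i$ with $i_0\le i<n$, and apply~\eqref{eq:decay}. This gives $\sum_{i<n}\mu_i(|\Omega_i|-1)\le\mu_n$, which is the claim.
\end{proof}

\subsection{An Upper Bound on the Shannon Capacity}\label{sec:upper}
We need two standard estimates of the gain from correlated inputs. Let $\theta=(\log e)/e<0.531$.

\begin{lemma}\label{lem:det}
If $\bF$ has at most $r$ rows and $\bK\succeq0$, then
\[
\log\frac{\det(\bI+\bF\bK\bF^\dagger)}{\det(\bI+\bF\bF^\dagger)}\le\min\{\theta\tr\bK,\ r\log(1+\tr\bK)\}.
\]
\end{lemma}
\begin{proof}
Obtain $\bK_+$ from $\bK$ by raising to one all the eigenvalues that are smaller than one. Since $\bK\preceq\bK_+$ and $\bK_+^{-1}\preceq\bI$,
\begin{align*}
\det(\bI+\bF\bK\bF^\dagger)&\le\det(\bK_+)\det(\bK_+^{-1}+\bF^\dagger\bF)\\
&\le\det(\bK_+)\det(\bI+\bF\bF^\dagger).
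\end{align*}
The first bound follows from $\log^+x\le\theta x$. The second follows from $\bI+\bF\bK\bF^\dagger\preceq(1+\tr\bK)(\bI+\bF\bF^\dagger)$.
\end{proof}

Fix any admissible joint input distribution. By the chain rule,
\[
I_\Omega\le H(S_\Omega|S_{\Omega^c})+I(X_s,X_\Omega;Y_d,Y_{\Omega^c}\mid X_{\Omega^c},\cS).
\]
Given $\cS$, subtracting the known contribution of $X_{\Omega^c}$ from the outputs leaves $\bF^\Omega_\cS\bm X$ with $\bm X=(X_s,X_{\Omega\cap\cS})$, plus noise in the Gaussian model.

In the LD model, this gives
\begin{equation}\label{eq:LDcut}
I_\Omega\le H(S_\Omega|S_{\Omega^c})+\EE[\f{\Omega}{\cS}]\le|\Omega|+\EE[\f{\Omega}{\cS}].
\end{equation}
By~\eqref{eq:u} and Propositions~\ref{prop:U} and~\ref{prop:key},
\[
\min_\Omega I_\Omega\le\sum_i\mu_iI_{\Omega_i}\le1+U=1+t^\star .
\]

In the Gaussian model, let $\bK_\cS=\EE[\bm X\bm X^\dagger|\cS]$. The power constraints give $\EE[\tr\bK_\cS]\le|\Omega|+1$. By the maximum entropy bound, the conditional mutual information in state $\cS$ is at most $\log\det(\bI+\bF\bK_\cS\bF^\dagger)$, with $\bF=\bF^\Omega_\cS$. Lemma~\ref{lem:det} then yields
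\[
I_\Omega\le|\Omega|+\theta(|\Omega|+1)+\EE[\f{\Omega}{\cS}].
\]
Averaging as before, we get
\[
\min_\Omega I_\Omega\le1+2\theta+U\le t^\star+2+2\theta<t^\star+3.07 .
\]
This proves both upper bounds.

\subsection{Achievable Rates}\label{sec:lower}
Let $\bm x$ be a schedule. We apply~\eqref{eq:nnc} with $Q=\cS$ distributed according to $\bm x$.

In the LD model, take uniform inputs and $\hat Y_j=Y_j$. Then~\eqref{eq:nnc} equals $g_{\bm x}(\Omega)$. For $\bm x=\bm\lambda^\star$, Proposition~\ref{prop:chain} gives $\sC\ge t^\star$. This completes the proof of Theorem~\ref{thm:LD}.

In the Gaussian model, take $\mathcal{CN}(0,1)$ inputs. Each listening relay forms $\hat Y_j$ by adding independent $\mathcal{CN}(0,q)$ noise to $Y_j$, and a transmitting relay sets $\hat Y_j=0$. Let $\kappa=\log(1+1/q)$. The second term of~\eqref{eq:nnc} is at most $\kappa|\Omega|$. In each state that is used, $\bF=\bF^\Omega_\cS$ has at most two columns. So the first term, conditioned on that state, is at least
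\[
\log\det\Big(\bI+\frac{\bF^\dagger\bF}{1+q}\Big)\ge\f{\Omega}{\cS}-2\log(1+q).
\]
Therefore,
\begin{equation}\label{eq:ach}
\sC\ge\min_\Omega\big(g_{\bm x}(\Omega)-\kappa|\Omega|\big)-2\log(1+q).
\end{equation}

\noindent$\bullet$ \emph{Without a margin.} Take $\bm x=\bm\lambda^\star$ and $q=n/2$. Then $\kappa n\le2\log e$, and Proposition~\ref{prop:chain} gives
\[
\sC\ge t^\star-2\log e-2\log(1+n/2)\ge t^\star-2\log(n+2)-1 .
\]

\noindent$\bullet$ \emph{With a margin.} Choose $q$ so that $\kappa=\min\{1,\lambda^\star_\varnothing/\tau\}$, and take
\[
\bm x=\bm\lambda^\star+\kappa\bM^{-1}\mathbf 1 .
\]
This is a schedule, because $\bM^{-1}\ge0$ and $x_\varnothing=\lambda^\star_\varnothing-\kappa\tau\ge0$. The function $G(\Omega)=g_{\bm x}(\Omega)-\kappa|\Omega|$ is submodular. By~\eqref{eq:diff},
\[
G(\Omega_i)-G(\Omega_{i-1})=\Delta_i-(\Delta_i+\kappa)+\kappa=0 .
\]
Hence, Propositions~\ref{prop:chain}, \ref{prop:U} and~\ref{prop:key} give
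\[
\min_\Omega G(\Omega)=\sum_i\mu_iG(\Omega_i)\ge U-1-\kappa\ge t^\star-2 .
\]
Finally, $1+q=1/(1-2^{-\kappa})\le2/\kappa$, since $0<\kappa\le1$. Substituting into~\eqref{eq:ach} gives~\eqref{eq:G2}, and completes the proof of Theorem~\ref{thm:G}.

\appendices

\section{Proof of Proposition~\ref{prop:c}}\label{app:c}
If $i\ge j$, then the source is the only transmitter across $\Omega_i$ in state $\{j\}$, and the relays that listen across the cut are $[i]\setminus\{j\}$. Thus $c_{jj}=L_{j-1}-L_j$. In the LD model, $c_{ij}=0$ for $i>j$. In the Gaussian model, for $i\ge j$,
\[
c_{ij}=\log\Big(1-\frac{|h_{js}|^2}{1+\sum_{k\le i}|h_{ks}|^2}\Big).
\]
This is non-positive and non-decreasing in $i$. It is at least $-1$ for $i>j$, because $|h_{is}|\ge|h_{js}|$.

Next, fix $i$ and $\cS$. Put $\cT=\cS\cap\Omega_i$, $\cA=\{d\}\cup[i]$ and $\cB=\cA\setminus\cS$. Let only the nodes in $\{s\}\cup\cT$ send, with independent uniform or $\mathcal{CN}(0,1)$ inputs, and let $Y_\cA$ be what the nodes in $\cA$ would receive if they all listened. Then
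\begin{equation}\label{eq:split}
\f{\Omega_i}{\cS}=I(X_s;Y_\cB|X_\cT)+I(X_\cT;Y_\cB).
\end{equation}
For $\cS=\{j\}$ with $j>i$, this shows that $c_{ij}=I(X_j;Y_\cA)$ when only $s$ and $j$ send. So $c_{ij}$ is non-negative and non-decreasing in $i<j$. For the LD model, the monotonicity is~\cite[Lemma~1]{JCM}.

For a general $\cS$, the first term of~\eqref{eq:split} is at most $L_i$, and it is at most $L_{i-1}=L_i+c_{ii}$ if $i\in\cS$. Since the inputs are independent, the second term is at most
\[
I(X_\cT;Y_\cA)\le\sum_{j\in\cT}I(X_j;Y_\cA|X_{\cT\setminus\{j\}})=\sum_{j\in\cT}c_{ij}.
\]
This proves~\eqref{eq:u}.

\section{Proof of Theorem~\ref{thm:limit}}\label{app:limit}
Scaling replaces each transfer matrix by its Kronecker product with $\bI_\rho$, so it multiplies every rank by $\rho$. Below, $f$, $\bM$, $\bm\Delta$ and $t^\star$ refer to the unscaled network. Since $\Delta_j\ge1$ and $c_{0j}\ge1$ for all $j$, we have $i_0=0$, and all the $\mu_i$ and $\lambda_j^\star$ are positive by~\eqref{eq:mu} and~\eqref{eq:primal}.

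\smallskip
\noindent$\bullet$ \emph{Converse.} Let $p_\rho$ be the distribution of the state under an input distribution that attains the cut-set bound. By Theorem~\ref{thm:LD} and~\eqref{eq:LDcut}, for every $i$,
\begin{equation}\label{eq:pin}
\rho t^\star\le\sC_\rho\le H_{p_\rho}(S_{\Omega_i}|S_{[i]})+\rho\,\EE_{p_\rho}[\f{\Omega_i}{\cS}].
\end{equation}
So any limit point $p$ of $(p_\rho)$ has $\EE_p[\f{\Omega_i}{\cS}]\ge t^\star$ for all $i$. On the other hand, $\sum_i\mu_i\f{\Omega_i}{\cS}\le t^\star$ for every $\cS$, by~\eqref{eq:u} and Proposition~\ref{prop:U}. This inequality is strict if $|\cS|\ge2$, since then
\[
\f{\Omega_0}{\cS}=\max_{j\in\cS}\eta_{dj}<\sum_{j\in\cS}\eta_{dj}=u_0(\cS).
\]
Hence, $p$ is supported on states with $|\cS|\le1$, and $\EE_p[\f{\Omega_i}{\cS}]=t^\star$ for all $i$. As $\bM$ is non-singular, $p$ is the distribution given by $\bm\lambda^\star$, and so $p_\rho$ converges to it. Averaging~\eqref{eq:pin} with weights $\mu_i$ gives
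\[
\sC_\rho-\rho t^\star\le\sum_i\mu_iH_{p_\rho}(S_{\Omega_i}|S_{[i]}),
\]
which converges to the right-hand side of~\eqref{eq:limit}.

\smallskip
\noindent$\bullet$ \emph{The timing code.} Under $\bm\lambda^\star$, we have $0<H(S_j|S_{[j-1]})\le1$. Fix numbers $0<\gamma_j<H(S_j|S_{[j-1]})$, and let
\[
\bm x=\bm\lambda^\star-\rho^{-1}\bM^{-1}\bm\gamma .
\]
For large $\rho$, this is a schedule with $x_\varnothing>1/\rho$. We divide time into frames of $N$ slots. Each frame carries fresh uniform message words $V_1,\dots,V_n$, where $V_j$ has $\lfloor N\gamma_j\rfloor$ bits.

The first $\lceil N/\rho\rceil$ slots form a preamble, in which all the relays listen. There are $\rho\Delta_j\ge\rho$ levels of the source signal that are heard exactly by the relays in $[j:n]$. Over the preamble, they offer at least $N$ bit positions. The source writes $V_j$ in a fixed set of these positions. Thus, relay $j$ learns $V_1,\dots,V_j$.

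In the rest of the frame, $V_1$ selects $\lfloor Nx_1\rfloor$ slots in which relay $1$ transmits. Then $V_2$ selects $\lfloor Nx_2\rfloor$ of the remaining slots for relay $2$, and so on. Each relay can compute its own slots, and no two relays collide. The number of choices for relay $j$ is a binomial coefficient. Its logarithm, divided by $N$, tends to $H(S_j|S_{[j-1]})$ when $N\to\infty$ and then $\rho\to\infty$. So, for large $\rho$ and then large $N$, each selection can be made injective.

A transmitting relay only uses symbols whose top $\rho$ bits are not all zero. When relay $j$ transmits, the highest non-zero bit of $Y_d$ is then at a height in $(\rho\eta_{dj}-\rho,\rho\eta_{dj}]$. These intervals are disjoint, and $Y_d=0$ when no relay transmits. Hence, the destination sees the state of every slot, and recovers $V=(V_1,\dots,V_n)$ without error.

\smallskip
\noindent$\bullet$ \emph{The main code.} To send a second, independent message, we regard each frame as one use of a new network. The input of the source consists of its unreserved bits, and the input of relay $j$ is its list of $\lfloor Nx_j\rfloor$ symbols. The output of a node is all that it receives during the frame. The words $V$ are i.i.d.\ across frames and act as the channel randomness, so this network is memoryless.

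We apply~\eqref{eq:nnc} with constant $Q$, with $\hat Y_j=Y_j$, and with independent inputs that are uniform on their alphabets. The outputs are determined by the inputs and $V$, and $V$ is determined by $Y_d$. So the second term vanishes, and the first equals $H(Y_d,Y_{\Omega^c}|X_{\Omega^c},V)$, which is a sum over the slots.

In a slot with state $\{j\}$, the inputs are uniform on a fraction $1-2^{-\rho}$ of their vector space. Each value of the outputs thus has conditional probability at most $2^{-\rho\f{\Omega}{\{j\}}}/(1-2^{-\rho})$, and the slot contributes at least $\rho\f{\Omega}{\{j\}}+\log(1-2^{-\rho})$. The slots with state $\varnothing$ contribute the number of unreserved source bits heard in $\Omega^c$. Letting $N\to\infty$, the second message can have any rate per slot below $\min_\Omega G(\Omega)+\log(1-2^{-\rho})$, where
\[
G(\Omega)=\rho\sum_jx_j\f{\Omega}{\{j\}}+\sum_{j:\,[j:n]\not\subseteq\Omega}(\rho x_\varnothing\Delta_j-\gamma_j).
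\]
The terms of the last sum are non-negative, and the indicator of $[j:n]\not\subseteq\Omega$ is submodular in $\Omega$. So $G$ is submodular. Moreover, $G(\Omega_i)=\rho g_{\bm x}(\Omega_i)-\sum_{j\le i}\gamma_j$ does not depend on $i$, by~\eqref{eq:diff} and the choice of $\bm x$. Propositions~\ref{prop:chain} and~\ref{prop:U} give
\[
\min_\Omega G(\Omega)=\sum_i\mu_iG(\Omega_i)=\rho t^\star-\sum_i\mu_i\sum_{j\le i}\gamma_j .
\]
Adding the rate $\sum_j\gamma_j$ of the timing code, we obtain
\[
\liminf_{\rho\to\infty}(\sC_\rho-\rho t^\star)\ge\sum_i\mu_i\sum_{j>i}\gamma_j .
\]
Letting $\gamma_j\uparrow H(S_j|S_{[j-1]})$ and using the chain rule proves~\eqref{eq:limit}.

\section{Proof of Theorem~\ref{thm:dual}}\label{app:dual}
Here, the labels of the relays and the quantities $L_i$, $\Delta_j$, $c_{ij}$, $u_i$, $\bM$, $\bm\lambda^\star$, $\bm\mu$ and $U$ refer to the reciprocal network, whose cut values we denote by $\bar f$. Transposing the transfer matrix, and reversing the order of the bits of each node in the LD model, shows that
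\begin{equation}\label{eq:recip}
\f{\Omega}{\cS}=\bar f^{\,\Omega^c}_{\cS^c}.
\end{equation}

\noindent$\bullet$ \emph{Lower bounds.} We use the state $[n]\setminus\{j\}$ for a fraction $\lambda^\star_j$ of the time, and the state $[n]$ otherwise. By~\eqref{eq:recip} and Proposition~\ref{prop:chain}, we have $\EE[\f{\Omega}{\cS}]\ge t^\star$ for all $\Omega$. As in Section~\ref{sec:lower}, this gives $\sC\ge t^\star$ in the LD model.

In the Gaussian model, take $q=1$. In each state, at most one relay listens. If it is in $\Omega$, the first term of~\eqref{eq:nnc} is $\f{\Omega}{\cS}$ and the second is one bit. If it is in $\Omega^c$, the second term is zero. The first is then $\log\det(\mathbf N+\bF\bF^\dagger)-\log\det\mathbf N\ge\f{\Omega}{\cS}-1$, where $\mathbf N=\operatorname{diag}(1,2)$. Hence, $\sC\ge t^\star-1$.

\smallskip
\noindent$\bullet$ \emph{Upper bounds.} Consider the cut $[i]$, with $i\in[0:n]$. The mutual information $I_{[i]}$ is already conditioned on $S_{[i+1:n]}$. If $i\ge1$, we also condition on $S_i$, which costs at most one bit. We do not condition on $S_{[i-1]}$. Since a listening relay has input zero, we may treat these relays as always transmitting. The transfer matrix is then that of the state $\cS\cup[i-1]$, which is determined by the conditioning. By~\eqref{eq:recip} and~\eqref{eq:u},
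\[
\f{[i]}{\cS\cup[i-1]}\le u_i(\cS^c\setminus[i-1])=u_i(\cS^c).
\]
In the LD model, we get $I_{[i]}\le1+\EE[u_i(\cS^c)]$. Averaging with weights $\mu_i$ gives $\sC\le t^\star+1$.

In the Gaussian model, the transfer matrix has at most $|\Omega_i|+1$ rows, and the total input power is at most $n+1$. The second bound of Lemma~\ref{lem:det} and Jensen's inequality give
\[
I_{[i]}\le1+\EE[u_i(\cS^c)]+(|\Omega_i|+1)\log(n+2).
\]
By Propositions~\ref{prop:U} and~\ref{prop:key}, we get $\sC\le t^\star+2+2\log(n+2)$.

\smallskip
\noindent$\bullet$ \emph{Tightness.} Let $b=\lfloor(n-1)/2\rfloor$ and $a=n-1-b$, and put $\cB=[b]$ and $\cA=[b+1:n-1]$. In the original network, the source reaches every relay in $\cA\cup\cB$ with gain $\sqrt w$. The relays in $\cA$ reach $d$ with gain $1$, and those in $\cB$ reach relay $n$ with gain $1$. Relay $n$ reaches $d$ with gain $\sqrt v\ge1$. There are no other links.

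In the reciprocal network, $c_{0j}=\log(1+w)$ for $j<n$, and
\[
L_{n-1}=\log(1+a),\quad c_{n-1,n}=\log(1+b),\quad\Delta_n>0 .
\]
By Proposition~\ref{prop:M}, $\bM$ is non-singular. Fix $v$ and let $w\to\infty$. Then~\eqref{eq:budget} gives $\sum_{j<n}\lambda_j^\star\to0$. Row $n$ of $\bM\bm\lambda^\star=\bm\Delta$ has coefficients that do not depend on $w$, so
\[
\lambda_n^\star\to\frac{\Delta_n}{\Delta_n+\log(1+b)}<1 .
\]
Thus~\eqref{eq:EE} holds for large $w$. By~\eqref{eq:g} with $i=n-1$, we then have $t^\star\le\log(1+a)+\log(1+b)$.

We operate the original network in three phases. First, the source sends the message to all the relays in $\cA\cup\cB$. Second, the relays in $\cA$ send one part of it coherently to $d$ at rate $\log(1+a^2)$, while those in $\cB$ send the rest coherently to relay $n$ at rate $\log(1+b^2)$. Third, relay $n$ forwards its part. The first and third phases take a vanishing fraction of the time as $v,w\to\infty$. Since $1+a^2\ge(1+a)^2/2$, and likewise for $b$,
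\begin{align*}
\sC-t^\star&\ge\log\frac{(1+a)(1+b)}4-o(1)\\
&\ge\log\frac{n(n+2)}{16}-o(1).
\end{align*}
This exceeds $2\log n-4$ when $v$, and then $w$, are large enough, which completes the proof of Theorem~\ref{thm:dual}.

\begin{thebibliography}{17}

\bibitem{JCM}
S.~Jain, M.~Cardone, and S.~Mohajer, ``When an energy-efficient scheduling is optimal for half-duplex relay networks?'' arXiv:2105.03064, 2021.

\bibitem{ADT}
A.~S. Avestimehr, S.~N. Diggavi, and D.~N.~C. Tse, ``Wireless network information flow: A deterministic approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~4, pp. 1872--1905, 2011.

\bibitem{OD}
A.~{\"O}zg{\"u}r and S.~N. Diggavi, ``Approximately achieving Gaussian relay network capacity with lattice-based QMF codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~12, pp. 8275--8294, 2013.

\bibitem{NNC}
S.~H. Lim, Y.-H. Kim, A.~El~Gamal, and S.-Y. Chung, ``Noisy network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~5, pp. 3132--3152, 2011.

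\bibitem{CTKS}
M.~Cardone, D.~Tuninetti, R.~Knopp, and U.~Salim, ``Gaussian half-duplex relay networks: Improved constant gap and connections with the assignment problem,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~6, pp. 3559--3575, 2014.

\bibitem{CO}
T.~A. Courtade and A.~{\"O}zg{\"u}r, ``Approximate capacity of Gaussian relay networks: Is a sublinear gap to the cut-set bound plausible?'' in \emph{IEEE International Symposium on Information Theory (ISIT)}, 2015.

\bibitem{WO}
X.~Wu and A.~{\"O}zg{\"u}r, ``Cut-set bound is loose for Gaussian relay networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~2, 2018.

\bibitem{Wyd}
R.~Wydaeghe, ``The uncomputability of Gaussian network capacity,'' arXiv:2612.51166.

\bibitem{ND}
U.~Niesen and S.~N. Diggavi, ``The approximate capacity of the Gaussian $N$-relay diamond network,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~2, 2013.

\bibitem{ChO}
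B.~Chern and A.~{\"O}zg{\"u}r, ``Achieving the capacity of the $N$-relay Gaussian diamond network within $\log N$ bits,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~12, 2014.

\bibitem{SWF}
A.~Sengupta, I.-H. Wang, and C.~Fragouli, ``Optimizing quantize-map-and-forward relaying for Gaussian diamond networks,'' in \emph{IEEE Information Theory Workshop (ITW)}, 2012.

\bibitem{CTKS13}
M.~Cardone, D.~Tuninetti, R.~Knopp, and U.~Salim, ``On Gaussian half-duplex relay networks,'' arXiv:1301.5522, 2013.

\bibitem{CTK}
M.~Cardone, D.~Tuninetti, and R.~Knopp, ``On the optimality of simple schedules for networks with multiple half-duplex relays,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~7, pp. 4120--4134, 2016.

\bibitem{KOE}
R.~Kolte, A.~{\"O}zg{\"u}r, and A.~El~Gamal, ``Capacity approximations for Gaussian relay networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~9, 2015.

\bibitem{Kramer}
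G.~Kramer, ``Models and theory for relay channels with receive constraints,'' in \emph{42nd Allerton Conference on Communication, Control, and Computing}, 2004.

\bibitem{LHK}
T.~Lutz, C.~Hausl, and R.~K{\"o}tter, ``Bits through deterministic relay cascades with half-duplex constraint,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~1, 2012.

\bibitem{EGK}
A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.

\end{thebibliography}

\end{document}
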